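# Exact Layout Density Analysis Below the Exponent 3/2 on Grids of Linear Side

Claude

*Autonomous unpublished manuscript*

## Abstract

Density rules for chemical-mechanical polishing bound the feature area in every $w\times w$ window of a layout. For $k$ disjoint rectangles on an $n\times n$ integer grid, Kahng, Robins, Singh and Zelikovsky find a window of maximum or minimum density in $O(\min(k^2,n^2))$ time. Recent work on polygon overlap lowers the exponent of $k$ to $3/2$. We give a deterministic exact algorithm that runs in time $k\,(n^2/k)^{1/2-\varepsilon}\log^{O(1)}n$ for every window size, where $\varepsilon>0$ is a very small absolute constant. When $n=O(k)$, the exponent of $k$ is therefore $3/2-\varepsilon$. The algorithm does not improve on the exponent $3/2$ when $n$ is much larger than $k$. It uses fast matrix multiplication, and we show that any exponent below $3/2$, even for $n\le 2k$, yields a truly subcubic algorithm for triangle detection.

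**Keywords:** layout verification, density control, extremal-density window, convex hulls, matrix multiplication

## 1 Introduction

The thickness of a layer after chemical-mechanical polishing depends on how densely the underlying features are packed. Foundries therefore bound the feature area inside a square window of fixed size. To verify such a rule exactly, one must find the densest and the sparsest position of the window. The following methods are available.

- Kahng, Robins, Singh and Zelikovsky [9] give exact algorithms with running times $O(n^2)$ and $O(k^2)$. For uniformly distributed rectangles they obtain expected time $O((n/w)^2+k\log k+k^2(w/n)^2)$, which is still quadratic when $w=\Theta(n)$.
- The exact methods of Xiang et al. [13] [14] are much faster in experiments. We know of no subquadratic worst-case bound for them.
- Abrahamsen et al. [1] maximize the overlap of orthogonal polygons with $p$ and $q$ vertices under translation in $O((pq)^{3/2}\log(pq))$ time. With one polygon a square, this is $O(k^{3/2}\log k)$ for a polygon of complexity $k$. It is the best published worst-case bound known to us.

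On an integer grid, splitting the layout into strips gives time $\tilde O(n\sqrt k)$ (Corollary 4). For $n=\Theta(k)$ this again has exponent $3/2$. That regime is a natural one: in the three industrial test cases of [9], the ratio $n/k$ lies between $0.8$ and $2.6$. We show that the exponent $3/2$ can be beaten there.

### Notation and Problem Formulation

- A *layout* is a set of $k\ge1$ axis-parallel rectangles in $[0,n]^2$ with integer vertices, positive areas and disjoint interiors. In particular, $k\le n^2$.
- $w\equiv$ the window size, an integer with $1\le w<n$.
- $F(x,y)\equiv$ the feature area in $[x,x+w]\times[y,y+w]$. The *positions* of the window are the points of $[0,n-w]^2$.
- $\tilde O(\cdot)$ hides factors polylogarithmic in $n$. The machine is a word RAM with $\Theta(\log n)$-bit words.

> **Extremal-Density Window Analysis.** Given a layout and $w$, find a position that maximizes $F$ and a position that minimizes $F$.

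**Theorem 1** *There is an absolute constant $\varepsilon>0$ such that Extremal-Density Window Analysis for $k$ rectangles on the $n\times n$ integer grid can be solved exactly and deterministically in time*
$$\tilde O\big(k\,(n^2/k)^{1/2-\varepsilon}\big).$$
*This is $\tilde O(k^{3/2-\varepsilon})$ for $n=O(k)$, and $\tilde O(k^{3/2-\varepsilon/2})$ for $n\le k^{1+\varepsilon/2}$.*

For fixed $\delta>0$ and $k^{1/2+\delta}\le n\le k^{1+\varepsilon/2}$, the bound is polynomially smaller than each of $n^2$, $k^{3/2}$ and $n\sqrt k$.

Several ideas in the proof come from earlier work. The use of strips and extreme-point queries is in the spirit of [1]. Grouping nearly equal values, counting modulo a small number and subtracting false matches are techniques from structured min-plus products [4] [6]. Choosing small primes one at a time is a known derandomization, as in [5]. Our convolution lemma adapts the argument of Alman and Williams [3] for the non-rigidity of Hadamard matrices.

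Besides standard geometric data structures [11], we use the fact that $m\times m$ integer matrices with $O(\log m)$-bit entries can be multiplied in $O(m^{2.38})$ time [7]. We do not use the recent subcubic algorithm for general min-plus products [2], and we know of no reduction from our problem to it.

### Organization

Section 2 describes the function $F$ and its convex hulls. Section 3 uses three nested dissections to confine the optimum to a structured set of candidates. Section 4 tests these candidates in batches. Section 5 proves Theorem 1, and Section 6 lists open questions. The Appendix gives the reduction from triangle detection.

## 2 Properties of Extremal-Density Windows

### 2.1 The Area Function

Write $z_+=\max(z,0)$.

**Lemma 2** *There are $16k$ integer points $(a_i,b_i)$, called corners, such that*
$$F(x,y)=\sum_i \pm\,(x-a_i)_+(y-b_i)_+ . \tag{1}$$
*For all integers $x,x',y,y'$,*
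$$|F(x',y')-F(x,y')-F(x',y)+F(x,y)|\le 2\,|x'-x|\,|y'-y|. \tag{2}$$

**Proof:** The length of $[x,x+w]\cap[p,q]$ is $(x+w-p)_+-(x+w-q)_+-(x-p)_++(x-q)_+$. Multiplying two such expressions for each rectangle gives (1).

Let $\rho(x,y)\in\{0,1\}$ indicate whether the unit square with lower left vertex $(x,y)$ is covered. For $x'=x+1$ and $y'=y+1$, the difference in (2) equals $\rho(x,y)-\rho(x+w,y)-\rho(x,y+w)+\rho(x+w,y+w)$, which lies in $[-2,2]$. Summing over unit squares gives (2). □

By (1), a value of $F$ is obtained from four dominance sums over the corners. A range tree therefore evaluates $F$ in $\tilde O(1)$ time after $\tilde O(k)$ preprocessing.

The horizontal and vertical lines through the corners cut $[0,n-w]^2$ into rectangles on which $F$ is affine in each variable. The extrema are attained at vertices of this grid, which is the Hanan grid property of [9]. Thus the problem can be solved in $\tilde O(\min(k^2,n^2))$ time, and only integer positions matter.

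From now on, all positions are integer and all intervals consist of integers. Since $-F$ also satisfies (1) and (2), we treat only the maximum. Every construction for abscissas has a *transposed* version for ordinates.

### 2.2 $\tilde O(n\sqrt k)$ Density Analysis

The *hull* of an interval $X$ at row $y$ is the upper convex hull of the points $(x,F(x,y))$, $x\in X$. Its *edges* are the pairs $x<x'$ of consecutive extreme points, and the *length* of an edge is $x'-x$. Edge slopes strictly decrease from left to right. Adding an affine function of $x$ does not change the edges.

**Lemma 3** *Let $X$ be an interval of $m$ abscissas, and let $t$ corners have their abscissa in $X$. In $\tilde O(m(t+1))$ time we can compute:*

*(a) $O(m(t+1))$ records, each consisting of a pair $x<x'$ and an interval of rows called its lifetime, such that the records alive at any row list each hull edge at that row exactly once;*

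*(b) a structure that, given a row $y$ and an integer $\theta$, returns a maximizer of $F(x,y)+\theta x$ over $x\in X$ in $\tilde O(1)$ time.*

*Moreover, let an interval $J$ lie in the lifetime of a record, let $y_0=\min J$, and put*
$$\alpha(x)=F(x,y_0+1)-F(x,y_0),\qquad \beta(x)=F(x,y_0)-y_0\,\alpha(x). \tag{3}$$
*Then $F(x,y)-\alpha(x)y-\beta(x)$ is affine in $x\in X$ for each $y\in J$.*

**Proof:** Split the rows into at most $t+1$ intervals, called phases, by starting a new phase at the ordinate of each of the $t$ corners. Within a phase, the terms of (1) belonging to these corners are affine in $y$. All other terms are affine in $x\in X$. So the second differences of $F$ in $x$ are affine in $y$ on any subinterval $J$ of a phase, and they are determined by the first two rows of $J$. This proves the assertion about (3) for every such $J$, the case $|J|=1$ being trivial. Every lifetime will lie within a phase.

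For each phase, take $\alpha,\beta$ from (3) and compute the upper envelope of the $m$ planes
$$(y,z)\mapsto\alpha(x)y+\beta(x)+xz,\qquad x\in X.$$
This is a three-dimensional convex hull computation. It yields a planar subdivision of size $O(m)$.

A pair $x<x'$ is a hull edge at row $y$ exactly when $x$ and $x'$ are the smallest and largest maximizers at $(y,z)$ for some $z$, and this $z$ is unique. The set of maximizers is constant on each vertex and each open edge of the subdivision. Each of these faces gives one record, whose lifetime consists of the rows of the phase that the face meets. This proves (a).

For (b), two evaluations of $F$ give the slope $z_0$ of the affine remainder at row $y$. We then locate $(y,\theta+z_0)$ in the subdivision. □

**Corollary 4** *An extremal-density window can be found in $\tilde O(n\sqrt k)$ time.*

**Proof:** Split the abscissas into intervals of size $m=\lceil n/\sqrt k\rceil$, and query every interval at every row. The time is $\tilde O(km+n+n^2/m)$. □

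## 3 Multilevel Selection of Candidate Windows

Let $r$ and $K$ be powers of two, and put
$$\ell=r^2,\qquad \lambda=r^3,\qquad \Lambda=r^4 .$$
In Sections 3 and 4 we assume, for a sufficiently large constant $C_0$, that
$$C_0\log^2 n\le K,\qquad K^{28}\le r,\qquad \Lambda K\le n. \tag{4}$$

For $m\in\{\ell,\lambda,\Lambda\}$, an *$m$-block* is a nonempty set $[im,(i+1)m)\cap[0,n-w]$ with $i$ an integer. A product of two $\ell$-blocks is a *tile*, of two $\lambda$-blocks a *cell*, and of two $\Lambda$-blocks a *region*. Nested tiles, cells and regions are always written
$$P\times Q\ \subseteq\ X\times Y\ \subseteq\ I\times J .$$

Our time *budget* is
$$\tilde O\Big(k\lambda+\frac{n^2}{\lambda K}\Big). \tag{5}$$
It allows $\tilde O(\lambda/K)$ time per cell, or $\tilde O(r^5/K)$ per region. By (4), it also allows a term $\tilde O(rn)$.

We apply Lemma 3 and its transpose to all $\ell$-blocks and $\lambda$-blocks. This produces $O(k\ell+n)$ and $O(k\lambda+n)$ records, respectively, and is within the budget. A record *meets* or *covers* an interval if its lifetime does.

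To *scan* an abscissa $x$ in a cell $X\times Y$ is to maximize $F(x,y)$ over $y\in Y$. By the transpose of Lemma 3(b), this takes $\tilde O(1)$ time. Ordinates are scanned in the same way.

For the analysis, fix a maximizer $(x^*,y^*)$ of $F$ with $x^*+y^*$ as large as possible. We say that the maximum is *found* if $x^*$ or $y^*$ is scanned in the cell containing $(x^*,y^*)$.

### 3.1 Reduction to Short and Flat Edges

**Step 1.** In every cell $X\times Y$, scan the following abscissas, and do the same for ordinates:

- (a) the left end of every record of $X$ that meets $Y$ without covering it;
- (b) the left end of every record of an $\ell$-block $P\subseteq X$ that meets $J$ without covering it;
- (c) the left end of every record of $X$ that covers $Y$ and either has length above $K$ or has its ends in different $\ell$-blocks;
- (d) for every multiple $y'\in Y$ of $K$, a maximizer of $F(x,y')+2Kx$ over $X$.

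**Lemma 5** *Step 1 is within the budget. Suppose it does not find the maximum, and let $P\times Q$ be the tile containing $(x^*,y^*)$. Then for some $1\le u\le K$, the pair $(x^*,x^*+u)$ occurs both in a record of $X$ covering $Y$ and in a record of $P$ covering $J$, and*
$$|F(x^*+u,y^*)-F(x^*,y^*)|\le4K^2. \tag{6}$$
*The transposed statement holds for $y^*$.*

**Proof:** A lifetime meets without covering at most two blocks of a given size. So (a) makes $O(k\lambda+n)$ scans in total, and (b) makes $O(r(k\ell+n))$. The records covering $Y$ are edges of one hull, so (c) makes at most $\lambda/K+r$ scans per cell. These three kinds of scans can be listed by going through the records. Part (d) makes at most $\lambda/K$ scans per cell.

Since $x^*$ is the rightmost maximizer in its row, it is an extreme point of the hull of $X$ at $y^*$. Suppose it has no edge to its right, or that this edge has slope below $-4K$. Put $y'=K\lfloor y^*/K\rfloor\in Y$. By (2), for $x\in X$,
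$$F(x,y')-F(x^*,y')<\begin{cases}2K(x^*-x)&\text{if }x<x^*,\\ (-4K+2K)(x-x^*)&\text{if }x>x^*.\end{cases}$$
Then $x^*$ is the unique maximizer of $F(x,y')+2Kx$, and (d) scans it.

Hence $x^*$ has a right edge $(x^*,x^*+u)$ with slope in $[-4K,0]$. By (a), its record covers $Y$. By (c), $u\le K$ and both ends lie in $P$. This gives (6). The pair is then also an edge of the hull of $P$ at $y^*$, and by (b) the corresponding record covers $J$. □

### 3.2 Selecting Tiles

A cell has up to $r^2$ tiles. We next discard all but $O(K^3r)$ of them.

**Step 2.** In every cell $X\times Y$ and for every $\ell$-block $P\subseteq X$, consider the records of $X$ that cover $Y$, have both ends in $P$, and have length at most $K$. If there are fewer than $\ell/K$ of them, scan their left ends. Otherwise call $P$ *rich*.

Then, for every $\ell$-block $Q\subseteq Y$, let $y_Q=\min Q$. Find maximizers $x^-$ of $F(x,y_Q)-2\ell x$ and $x^+$ of $F(x,y_Q)+2\ell x$ over $X$. *Select* the tiles $P\times Q$ for which $P$ is rich and meets $[x^-,x^+]$.

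**Lemma 6** *Step 2 is within the budget and selects $O(K^3r)$ tiles per cell. Unless the maximum has been found, it selects the tile containing $(x^*,y^*)$.*

**Proof:** Range trees on the endpoints of the lifetimes count and report the records in question. The work per cell is $\tilde O(r\cdot\ell/K+r^2)=\tilde O(\lambda/K)$.

At row $y_Q$, the hull edges lying between $x^-$ and $x^+$ have distinct slopes in $[-2\ell,2\ell]$. An edge of length at most $K$ has a slope with denominator at most $K$, and this interval contains $O(K^2\ell)$ such fractions. So $O(K^3)$ rich blocks lie inside $[x^-,x^+]$, and at most two more meet it.

Suppose the maximum has not been found. By Lemma 5, the block containing $x^*$ is rich. For the block $Q$ containing $y^*$, inequality (2) gives $F(x,y_Q)-F(x^*,y_Q)<2\ell\,|x-x^*|$ for all $x\ne x^*$ in $X$. Hence $x^-\le x^*\le x^+$. □

### 3.3 Groups and Clusters

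Put $s=K^{28}$ and $S=K^7s$. By (4), $s$ divides $\ell$.

Fix an $\ell$-block $P$ and a $\Lambda$-block $J$ covered by some record of $P$, and define $\alpha,\beta$ by (3). For every record $(x,x+u)$ of $P$ that covers $J$ and has $u\le K$, put
$$v=\alpha(x+u)-\alpha(x),\qquad \kappa(x)=\beta(x+u)-\beta(x).$$
We call $(u,v)$ the *type* of $x$ and $\kappa(x)$ its *key*. By (2), $|v|\le2u$, so there are $O(K^2)$ types.

- A *group* consists of the abscissas with a given type and a given value of $\lfloor\kappa(x)/\ell\rfloor$. It is *large* if it has at least $\ell/K^7$ members. There are at most $K^7$ large groups for each pair $(P,J)$.
- A *cluster* consists of the members of a group with a given value of $\lfloor\kappa(x)/s\rfloor$. It is *narrow* if its members differ by at most $S$. A group has at most $\ell/s$ clusters.
- The *residue* of a large group is the union of its clusters that are not narrow. The residue of any other group is the whole group.

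By Lemma 3, the slopes of two such edges of the same type differ by $1/u$ times the difference of their keys. So the keys in a group are integers that strictly decrease from left to right. A cluster therefore has at most $s$ members, and the clusters of a group span disjoint subintervals of $P$. It follows that every residue has at most $(\ell/S)s=\ell/K^7$ members.

All groups and their transposes can be built in $\tilde O(k\ell+n+n^2/\Lambda)$ time, which is within the budget. We use primes for transposed objects.

Now let $P\times Q$ be a selected tile. By Lemma 5, we may discard it unless a record of $P$ covers $J$ and a record of $Q$ covers $I$. By Lemma 3, subtracting $\alpha(x)y+\beta(x)+\alpha'(y)x+\beta'(y)$ from $F$ leaves an integer-valued function that is affine in each variable on the tile. Hence, on $P\times Q$,
$$F(x,y)=\alpha(x)y+\beta(x)+\alpha'(y)x+\beta'(y)+cxy+dx+d'y+f. \tag{7}$$
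The integers $c,d,d',f$ have magnitude $n^{O(1)}$ and are obtained from $O(1)$ values of $F$. By (2), $|c|\le6$.

For $x$ in a group of type $(u,v)$ and $y\in Q$, equation (7) gives
$$D(x,y):=F(x+u,y)-F(x,y)=\kappa(x)+g(y)+ud,\qquad g(y):=vy+u\big(\alpha'(y)+cy\big). \tag{8}$$
Call the group *near* the tile if its range of $\ell$ possible keys contains a value $\kappa$ with $|\kappa+g(y_Q)+ud|\le3K\ell$. Each type has $O(K)$ near groups, so there are $O(K^3)$ in all.

**Step 3.** For every remaining selected tile, scan in its cell the residues of all near groups, both of abscissas and of ordinates. Create a *task* for each pair $(G,G')$, where $G$ is a large near group of abscissas and $G'$ is a large near group of ordinates.

**Lemma 7** *Step 3 is within the budget and creates $O(K^9r^3)$ tasks per region. Unless the maximum has been found, some task has narrow clusters $C\subseteq G$ and $C'\subseteq G'$ with $(x^*,y^*)\in C\times C'$.*

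**Proof:** Each cell has $O(K^3r\cdot K^3\cdot\ell/K^7)=O(\lambda/K)$ scans and $O(K^3r\cdot K^6)$ tasks. A region has at most $r^2$ cells.

If the maximum has not been found, its tile is selected by Lemma 6, and $x^*$ belongs to a group by Lemma 5. By (2) and (6), $|D(x^*,y_Q)|\le4K^2+2K\ell\le3K\ell$, so this group is near. Since $x^*$ was not scanned, it is not in the residue. The same argument applies to $y^*$. □

## 4 Counting the Remaining Candidates

Fix an integer threshold $\tau$ with $|\tau|\le w^2$, and fix one region. We search its tasks for a position with $F\ge\tau$. The region has about $r^3$ tasks, but they share only about $r^2$ groups, up to powers of $K$. Matrix multiplication will exploit this sharing.

### 4.1 A Modular Test

Put $Z=4K^8$ and $B=16KS^2$. Consider narrow clusters $C\subseteq G$ and $C'\subseteq G'$ of a task, with smallest members $x_C$ and $y_{C'}$. Define
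$$\begin{aligned}
\Delta&=\lfloor\kappa(x_C)/s\rfloor+\lfloor g(y_{C'})/s\rfloor+\lfloor ud/s\rfloor,\\
\Delta'&=\lfloor\kappa'(y_{C'})/s\rfloor+\lfloor g'(x_C)/s\rfloor+\lfloor u'd'/s\rfloor,\\
E&=\lfloor (F(x_C,y_{C'})-\tau)/B\rfloor,
\end{aligned}$$
where $g'(x)=v'x+u'(\alpha(x)+cx)$ is the transpose of $g$.

**Lemma 8** *If $|\Delta|\le Z$ and $|\Delta'|\le Z$, then $|F(x,y)-F(x_C,y_{C'})|<B$ throughout $C\times C'$. The pair of clusters in Lemma 7 satisfies $|\Delta|\le Z$ and $|\Delta'|\le Z$.*

**Proof:** For $x\in C$, equation (8) gives $0\le D(x,y_{C'})-s\Delta<3s$. For $y\in C'$, inequality (2) gives $|D(x,y)-D(x,y_{C'})|\le2KS$. So $|D-s\Delta|\le3KS$ on $C\times C'$. Since $sZ=4KS$, the second assertion follows from (6) and its transpose.

Now assume $|\Delta|\le Z$. Then $|D|\le7KS$ on $C\times C'$. For $x\in C\setminus\{x_C\}$ and $y\in C'$, both $x_C$ and $x$ are extreme points of the hull of $P$ at row $y$. By concavity, the chord between them has slope between $D(x,y)/u$ and $D(x_C,y)/u$. Hence $|F(x,y)-F(x_C,y)|\le7KS^2$. In the same way, $|\Delta'|\le Z$ gives $|F(x_C,y)-F(x_C,y_{C'})|\le7KS^2$. □

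Call a pair $(C,C')$ *listed* if $|\Delta|\le Z$. The clusters of $G$ have distinct values of $\lfloor\kappa/s\rfloor$, so each $C'$ is in at most $2Z+1$ listed pairs of a task. The region thus has
$$O(K^9r^3\cdot Z\ell/s)=O(r^5/K^{11})$$
listed pairs, and table lookups enumerate them in $\tilde O(r^5/K^{11})$ time.

The *test numbers* of a listed pair are the nonzero integers among $E-1$, $E$, $E+1$ and $\Delta'+j$ for $|j|\le Z$. Given a modulus $M$, a listed pair is *suspect* if $M$ divides one of its test numbers.

**Lemma 9** *In $\tilde O(r^5/K)$ time we can find a modulus $M\le(2K^2)^{54}$ for which the sum of $|C|\,|C'|$ over the suspect pairs of the region is $O(r^5/K)$.*

**Proof:** There are $O(r^5/K^3)$ test numbers, counted with multiplicity. Each has $O(\log n)$ prime divisors, while $(K^2,2K^2]$ contains $\Omega(K^2/\log K)$ primes.

Perform 54 rounds. In each round, choose the unused prime in this interval that divides the fewest remaining numbers, and keep only the numbers it divides. By averaging and (4), a round keeps at most a fraction $O(\log n\log K/K^2)\le1/K$ of them. Trying all primes costs $\tilde O(K^2\cdot r^5/K^3)$ per round.

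Let $M$ be the product of the chosen primes. There are $O(r^5/K^{57})$ suspect pairs, each with $|C|\,|C'|\le s^2=K^{56}$. □

A point $(x,y)\in C\times C'$ of a listed pair is *marked* if
$$M\text{ divides }\Delta'+j\text{ for some }|j|\le Z,\qquad\text{and}\qquad M\text{ divides }\lfloor(F(x,y)-\tau)/B\rfloor. \tag{9}$$

**Lemma 10** *Every marked point of a non-suspect pair has $F\ge\tau$. If the pair in Lemma 7 satisfies $F(x_C,y_{C'})<\tau\le F(x^*,y^*)$, then $(x^*,y^*)$ is marked.*

**Proof:** In a non-suspect pair, the first condition of (9) forces $\Delta'+j=0$, so $|\Delta'|\le Z$. By Lemma 8, the floor in (9) is one of $E-1,E,E+1$. As $M$ divides it, it is zero, and so $F(x,y)\ge\tau$.

For the second assertion, Lemma 8 shows that the pair is listed, that $|\Delta'|\le Z$, and that $0\le F(x^*,y^*)-\tau<B$. □

### 4.2 Selected Entries of Many Convolutions

Counting the marked points of a task will require entries of convolutions at an offset that depends on the tile. With $m$ vectors of length $m$ on each side, one entry costs $O(m)$ time directly, and all convolutions together cost $\tilde O(m^3)$. Neither is fast enough.

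We instead approximate the Fourier matrix by a low-rank matrix outside a sparse set of entries. The use of concentration and low-degree polynomials for this purpose comes from [3]. For cyclic Fourier matrices, exact decompositions of this kind are studied in [8] and approximate ones in [10]. A related combination of Fourier transforms and batched matrix products appears in [15]. We prove the version that we need.

**Lemma 11** *There is a constant $\gamma>0$ with the following property. Let $m$ be a power of two, and let $a_1,\dots,a_m,b_1,\dots,b_m$ be integer vectors indexed by $\mathbb Z_m$, with entries of absolute value at most $m$. After $O(m^{2.45})$ preprocessing, the sum $\sum_z a_p[z]\,b_q[h-z]$ can be computed exactly for any $p,q,h$ in $\tilde O(m^{1-\gamma})$ time.*

**Proof:** Let $m=2^L\ge4$. With $\hat a(\xi)=\sum_za[z]e^{-2\pi i\xi z/m}$, the required sum is
$$\frac1m\sum_{\xi=0}^{m-1}\hat a_p(\xi)\,\hat b_q(\xi)\,e^{2\pi i\xi h/m},$$
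and each Fourier coefficient has absolute value at most $m^2$.

Write $\xi=\sum_{t<L}\xi_t2^t$ in binary, and put $\sigma_t=2\xi_t-1$. Let $\theta_t\in[0,1)$ be the fractional part of $2^th/m$. Then
$$e^{2\pi i\xi h/m}=\zeta_h\,e^{i\pi\phi_h(\xi)},\qquad \zeta_h=e^{i\pi\sum_t\theta_t},\qquad \phi_h(\xi)=\sum_t\sigma_t\theta_t .$$

Put $\delta=1/200$, $\mu=(\delta/9)\,2^{-5/\delta}$ and $\gamma=\mu^2/2$. Call $\xi$ *bad* for $h$ if $|\phi_h(\xi)|>\mu L$. By Hoeffding's inequality, at most $2me^{-\mu^2L/2}\le2m^{1-\gamma}$ values are bad for each $h$.

Let $R(z)$ be the Taylor polynomial of $e^{i\pi z}$ at zero of degree $N=\lfloor\delta L\rfloor$. For real $z$ with $|z|\le\mu L$,
$$|e^{i\pi z}-R(z)|\le\frac{(\pi\mu L)^{N+1}}{(N+1)!}\le\Big(\frac{e\pi\mu L}{N+1}\Big)^{N+1}\le\Big(\frac{9\mu}{\delta}\Big)^{\delta L}=m^{-5}.$$
Since $\sigma_t^2=1$, we can expand
$$R(\phi_h(\xi))=\sum_{|A|\le N}c_A(h)\prod_{t\in A}\sigma_t ,$$
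where $A$ ranges over subsets of $\{0,\dots,L-1\}$. The binary entropy of $\delta$ is below $0.05$, so there are at most $m^{0.05}$ terms.

In the preprocessing, we compute all Fourier transforms. For every $h$, we list the bad $\xi$ and obtain the coefficients $c_A(h)$ by a Walsh–Hadamard transform. This takes $\tilde O(m^2)$ time in total. For every $A$, one $m\times m$ matrix product gives all the numbers
$$W_A[p,q]=\sum_\xi\hat a_p(\xi)\,\hat b_q(\xi)\prod_{t\in A}\sigma_t .$$
These products take $\tilde O(m^{2.43})$ time.

To answer a query, we evaluate
$$\frac{\zeta_h}{m}\Big(\sum_Ac_A(h)W_A[p,q]+\sum_{\xi\text{ bad}}\hat a_p(\xi)\hat b_q(\xi)\big(e^{i\pi\phi_h(\xi)}-R(\phi_h(\xi))\big)\Big).$$
This expression has $O(m^{1-\gamma})$ terms. It differs from the required integer by at most $m^{-1}\cdot m\cdot m^4\cdot m^{-5}\le1/4$.

All quantities involved have magnitude $m^{O(1)}$, since $|R(\phi_h(\xi))|\le e^{\pi L}$. Fixed-point numbers with $O(\log m)$ bits therefore add an error below $1/8$. The matrix products are computed exactly on the rounded real and imaginary parts. Rounding the result to the nearest integer gives the exact answer. □

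### 4.3 Counting Marked Points

**Lemma 12** *The number of marked points of every task in a region can be computed in total time $\tilde O\big(K^{C_1}(r^{4.9}+r^{5-2\gamma})\big)$, where $C_1$ is an absolute constant.*

**Proof:** The *class* of a task consists of $u,v,u',v',c$ and the residues of $d,d',f$ modulo $MB$. There are $K^{O(1)}$ classes, and we treat each separately. Within a class and a region, $g$ depends only on $Q$, and $g'$ depends only on $P$.

For $x$ in a narrow cluster $C$, define its *color* as
$$\big(x,\ \alpha(x),\ \beta(x),\ \lfloor g'(x_C)/s\rfloor\big)\bmod MB .$$
There are $K^{O(1)}$ colors. By (7), the class, the color of $x$, and $y$ determine $F(x,y)$ modulo $MB$. They therefore determine the second condition of (9). Since $s$ divides $B$, the class determines $\lfloor u'd'/s\rfloor$ modulo $M$, so they determine the first condition as well. Call $y$ *compatible* with a color $\chi$ if (9) holds for these data. This notion does not depend on the individual task.

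For every color $\chi$ and all large groups $G,G'$ of the types given by the class, define two vectors:

- $a_{G,\chi}[z]$ is the number of $x$ in narrow clusters of $G$ that have color $\chi$ and satisfy $\lfloor\kappa(x)/s\rfloor=z$;
- $b_{G',\chi}[z]$ is the number of $y$ in narrow clusters $C'\subseteq G'$ that are compatible with $\chi$ and satisfy $|z-\lfloor g(y_{C'})/s\rfloor|\le Z$.

By the definition of $\Delta$, a task $(G,G')$ of this class has exactly
$$\sum_\chi\sum_z a_{G,\chi}[z]\;b_{G',\chi}\big[-\lfloor ud/s\rfloor-z\big] \tag{10}$$
marked points.

All entries of these vectors are at most $\ell$. The support of $a_{G,\chi}$ lies in an interval of length $\ell/s$. The function $g$ changes by at most $2K+K(2+6)=10K$ per unit, so the support of $b_{G',\chi}$ lies in an interval of length $O(K\ell/s+Z)$. Both lengths are below $\ell/2$ by (4).

Translate each support to start at zero. Each inner sum in (10) is then either zero, because its offset is out of range, or an entry of a cyclic convolution of length $\ell$.

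The region has at most $\Lambda/\ell=\ell$ blocks of size $\ell$ on each side, each with at most $K^7$ large groups. So there are $K^{O(1)}\ell$ vectors, and they can be built in $\tilde O(K^{O(1)}\ell^2)$ time. Split them into batches of $\ell$, and apply Lemma 11 with $m=\ell=r^2$ to every pair of batches.

The preprocessing costs $K^{O(1)}r^{4.9}$. By Lemma 7 there are $K^{O(1)}r^3$ queries, each costing $\tilde O(r^{2-2\gamma})$. □

## 5 The Complete Algorithm

> **Threshold Density Analysis**
>
> **Input:** a layout, $w$, and an integer $\tau$.
> **Output:** a position with $F\ge\tau$, if one exists.
>
> Stop as soon as a scan or an evaluation gives a value of at least $\tau$.
>
> 1. Perform Steps 1–3 of Section 3.
> 2. For every region:
>    - (a) evaluate $F(x_C,y_{C'})$ for every listed pair;
>    - (b) choose $M$ by Lemma 9, and evaluate $F$ at all points of the suspect pairs;
>    - (c) count the marked points of every task by Lemma 12, and subtract those in suspect pairs;
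>    - (d) if some task has a positive remainder, scan all abscissas of its tile in its cell.
> 3. Report that no such position exists.

*Figure 1: Deciding whether some window has feature area at least $\tau$.*

**Proof of Theorem 1:** First assume (4). The algorithm of Figure 1 reports only positions whose value it has verified.

Conversely, suppose that $F(x^*,y^*)\ge\tau$ and that the algorithm does not stop in line 1. By Lemmas 7 and 8, $(x^*,y^*)$ lies in a listed pair of some task. If the algorithm gets past lines 2(a) and 2(b) for this region, then $F(x_C,y_{C'})<\tau$ and the pair is not suspect. By Lemma 10, $(x^*,y^*)$ is marked, so its task has a positive remainder. By the same lemma, any task with a positive remainder contains a position with $F\ge\tau$. Line 2(d) then finds such a position.

Line 1 is within the budget (5) by Lemmas 5–7. Lines 2(a) and 2(b) cost $\tilde O(r^5/K)$ per region, including the count of marked points in suspect pairs. The scans of line 2(d) occur at most once. Fix a rational constant
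$$0<\eta\le\min\Big\{\frac1{28},\ \frac{0.1}{C_1+1},\ \frac{2\gamma}{C_1+1}\Big\}.$$
If $K\le r^\eta$, then line 2(c) also costs $\tilde O(r^5/K)$ per region, by Lemma 12. Binary search over $\tau\in[-w^2,w^2]$ therefore finds a maximizer within the budget.

It remains to choose the parameters. Put
$$\varepsilon=\frac12-\frac3{6+\eta},$$
so that $0<\varepsilon<1/22$. Let $r$ be the largest power of two with $r^{6+\eta}\le n^2/k$, and let $K$ be the largest power of two with $K\le r^\eta$. There are three cases.

*Case 1: $n\ge k^{1.6}$.* Then $k(n^2/k)^{1/2-\varepsilon}\ge k^{2.1-2.2\varepsilon}\ge k^2$, and the $\tilde O(k^2)$ method of Section 2.1 suffices.

*Case 2: $K<C_0\log^2n$.* Then $n^2/k=\log^{O(1)}n$, and evaluating all positions takes $\tilde O(k)$ time.

*Case 3: neither of the above.* Now $n^2/k<n^{1.375}$, so
$$\Lambda K\le r^{4+\eta}\le(n^2/k)^{0.7}\le n .$$
Also $K^{28}\le r$, so (4) holds. Since $n^2=O(kr^{6+\eta})$ and $K>r^\eta/2$, the budget is
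$$\tilde O\Big(kr^3+\frac{n^2}{r^3K}\Big)=\tilde O(kr^3)=\tilde O\big(k\,(n^2/k)^{1/2-\varepsilon}\big).$$

Applying the same algorithm to $-F$ gives a window of minimum density. □

## 6 Conclusions and Future Directions

On integer grids of side $n=O(k)$, extremal-density windows can be found exactly with an exponent of $k$ below $3/2$. The result concerns asymptotic complexity only. Our $\varepsilon$ is extremely small, mainly because of Lemma 11, and we have not implemented the algorithm. The following questions remain open.

- Can the exponent $3/2$ be beaten for arbitrary coordinates? Our proof needs the number of grid squares per rectangle, $n^2/k$, to be at most slightly larger than $k$.
- How large can $\varepsilon$ be made? The Appendix shows that exponent $\nu$ for $n=O(k)$ gives exponent $2\nu$ for triangle detection.
- Can an extremal window be maintained efficiently while fill geometries are inserted?

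## Appendix: Density Analysis Detects Triangles

**Theorem 13** *Given a tripartite graph with $m$ vertices in each part, one can construct in $O(m^2)$ time a layout with $k=\Theta(m^2)$ and $n\le2k$, a window size, and a threshold $\tau$, such that $\max F\ge\tau$ exactly when the graph has a triangle.*

**Proof:** Put $T=4m^2$, and let $t(x)$ be the distance from $x$ to the nearest multiple of $4m$. Identify the $m$ periods of $t$ in $[0,T]$ with the first part of the graph along the $x$-axis, and with the second part along the $y$-axis. Label the third part $1,\dots,m$.

For an integer $x\in[0,T]$, let $\Phi(x)=-\lceil t(x)^2/2\rceil$, plus a bonus of $1$ if $t(x)=2j$ for a neighbor $j$ of the period of $x$. Define $\Psi(y)$ in the same way. Let $A(x,y)=t(x)t(y)$ if the periods of $x$ and $y$ are adjacent in the graph, and let $A(x,y)=0$ otherwise. Then
$$\Phi(x)+\Psi(y)+A(x,y)\le2-\tfrac12\big(t(x)-t(y)\big)^2 .$$
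The value $2$ is reached exactly when both bonuses are present, $t(x)=t(y)$, and the two periods are adjacent. Such a position exists exactly when there is a triangle.

We realize this function with $w=6T$ and $n=7T$, so that the positions are $[0,T]^2$.

The function $A$ is the integral over $[0,x]\times[0,y]$ of a function with values $0,\pm1$. That function is $\pm1$ on the four quarters of the $4m\times4m$ square of each adjacent pair of periods, and zero elsewhere. Put the positive quarters into the layout translated by $(w,w)$, and the negative quarters translated by $(0,w)$. Together they contribute $A(x,y)+N(y)$ to $F$, where $N(y)$ is the area of the untranslated negative quarters below height $y$.

For $0\le j<T$, add two vertical bars of unit width starting at ordinate $T$. The first lies over $[j,j+1]$ and has height $3T$. The second lies over $[w+j,w+j+1]$ and has height $3T+\Phi(j+1)-\Phi(j)$. Add transposed bars in the same way for the function $\Psi-N$.

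Consecutive values of $\Phi$, $\Psi$ and $N$ differ by at most $T$. So all bar lengths lie in $[T,5T]$, and all rectangles have disjoint interiors. The vertical bars contribute $3T^2+\Phi(x)$, and the horizontal bars contribute $3T^2+\Psi(y)-N(y)$. At integer positions we therefore have
$$F=6T^2+\Phi+\Psi+A.$$
Take $\tau=6T^2+2$. Finally, $4T\le k\le5T$. □

An $O(k^{3/2-\delta})$ algorithm for layouts with $n\le2k$ thus detects triangles in $O(m^{3-2\delta})$ time, for any fixed $0<\delta\le1/2$. If it were combinatorial, it would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication [12].
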